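\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Multi-hop Greedy Gossip with Exploration\\ Matches Geographic Gossip on Dense Geometric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-hop greedy gossip with eavesdropping, a request climbs along overheard values until it finds a partner. Nodes use no coordinates and no routing tables. We show that this myopic search removes the diffusive slowdown of gossip in sufficiently dense networks, provided that the search direction and the step size are occasionally randomized. Suppose that any two of the $n$ nodes are linked by a chain of $D$ cliques of size $d$, with consecutive cliques fully joined. Suppose also that $d\ge CD^2\eta^{-2}\log^3 n$, where $\eta$ is the probability of randomizing. With a hop budget of order $D$, the $\epsilon$-averaging time is then $O(n\log\epsilon^{-1})$ for every input, whatever the spectral gap, and the cost is $O(nD\log\epsilon^{-1})$ transmissions. The bound also holds under adversarial changes of topology if such chains persist for $o(n)$ iterations at a time. On random geometric graphs of radius $r\ge C\eta^{-1/2}n^{-1/4}\log^{3/4}n$ the algorithm matches geographic gossip, and at fixed accuracy its cost is of optimal order among all convex pairwise schemes. The proof shows that the values themselves form routes to the extremes, and that the search rule protects these routes. Grids, geometric graphs near the connectivity threshold, and the case $\eta=0$ are not covered.
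\end{abstract}

\section{Introduction and Background}

Gossip algorithms compute the average of $n$ numbers held at the nodes of a network through repeated pairwise exchanges. On a random geometric graph of radius $r$, exchanges between random neighbors need order $n/r^2$ transmissions to halve the error \cite{boyd}. Geographic gossip needs only $O(n)$ exchanges and $O(n/r)$ transmissions, but it uses node coordinates to reach distant partners \cite{dimakis}.

\"Ustebay, Oreshkin, Coates and Rabbat \cite{gge} proposed to replace coordinates with information that a radio receives anyway. In their \emph{greedy gossip with eavesdropping} (GGE), a node overhears the values of its neighbors and averages with the most different one. In their multi-hop extension, the request is forwarded as long as a still more different value is in sight. In simulations on small networks this was competitive with geographic gossip, and the authors suggested mobile networks as an application. They gave no analysis of the multi-hop rule. The question left open is whether overheard values can do the work of coordinates as the network grows.

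There is a reason for doubt. A long exchange leaves a spike at the node that started it, and that spike is a local extremum at which later searches stop. The algorithm therefore damages the field along which it routes.

We prove that in sufficiently dense networks the field repairs itself, if a small amount of exploration is added. From any input, the error decays at the same order of rate per iteration as randomized gossip on the complete graph.

The reason is that a search ends only at an approximate local extremum. A high value next to a clearly higher one is passed over by every upward request, however heavy the traffic, so it survives until its own node wakes up. Meanwhile it draws the requests of its neighbors, and some of those neighbors acquire values just below it. These values are protected in turn. Thus, if one large value and one small value remain in place for a short time, \emph{every} neighborhood comes to contain values near both. Each iteration then removes, on average, a constant fraction of the squared range from the squared error. If no large or no small value remains in place, an exponential moment of the values falls quickly instead.

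\subsection{Background and Related Work}

The closest work is \cite{gge}, which bounds the rate of one-hop GGE by its worst one-step contraction factor $A(G)$. In the notation of Section~\ref{sec:limits}, $A(G)=1-\lambda_1/(2n)$, where $\lambda_1$ is the constant called $\lambda_\infty$ by Bobkov, Houdr\'e and Tetali \cite{bht}. Greedy neighbor selection has since been applied to decentralized optimization \cite{verma,costantini}, again with one hop. One-step estimates cannot show that a multi-hop search goes far, because the current values may have local extrema everywhere. For example, greedy ascent on independent random ranks stops within $O(\log n)$ hops with high probability \cite{chen}. We know of no earlier proof that myopic multi-hop search improves the order of the averaging time.

Momentum gives a square-root acceleration without coordinates \cite{hendrikx,even}. Those methods use an additional state variable and are tuned with spectral information, and their guarantees still deteriorate with the spectral gap. Our bound has no such dependence. Path averaging \cite{benezit} and non-convex affine updates \cite{narayanan} use fewer transmissions than geographic gossip, but they rely on coordinates and are not convex pairwise schemes. Aggregation along a spanning tree is also cheaper when a tree can be maintained. We do not improve on the transmission counts of these three methods.

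Routing load along an explicitly maintained distance field goes back at least to the gradient model of Lin and Keller \cite{lin}. Here no such field is stored or computed. Exponential potentials, which we use twice, are standard in load balancing; see, e.g., \cite{ptw}.

\subsection{Paper Organization}

Section~\ref{sec:alg} defines the algorithm and the network model. Section~\ref{sec:conv} states the main theorem, applies it to two topologies, and proves it. Section~\ref{sec:limits} gives lower bounds and a benchmark for arbitrary graphs. Section~\ref{sec:conc} lists what remains open.

\section{Multi-hop Greedy Gossip with Exploration}
\label{sec:alg}

Node $i$ holds the value $x_i(k)$ after $k$ iterations. As in \cite{gge}, links are symmetric, and each node knows the current values of its neighbors by eavesdropping. In a static network this requires one initial broadcast per node. Transmissions are reliable and iterations do not overlap.

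The algorithm has a hop budget $h\ge1$ and an exploration probability $\eta\in[0,1]$. An iteration consists of three steps, whose random choices are independent.

\emph{1) Activation.} A node $s$ is chosen uniformly at random. With probability $1-\eta$ it uses the greedy score $\sigma(v)=|x_v-x_s|$. With probability $\eta/2$ each, it uses the upward score $\sigma(v)=x_v-x_s$ or the downward score $\sigma(v)=x_s-x_v$.

\emph{2) Search.} Set $v_0=s$. If $v_i$ has a neighbor of strictly larger score, let $v_{i+1}$ be a neighbor of largest score. Otherwise the search has stopped, and $v_{i+1}=v_i$. The \emph{slack} at $v_i$ is $\sigma(v_{i+1})-\sigma(v_i)$, which $v_i$ can compute from overheard values. The partner $t$ is a node of least slack among $v_1,\dots,v_h$. Ties are broken arbitrarily.

\emph{3) Update.} With probability $1-\eta$ set $\alpha=1/2$. Otherwise draw $\alpha$ uniformly from $[0,1]$. The pair $(x_s,x_t)$ is replaced by
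\begin{equation}
\big(x_s+\alpha(x_t-x_s),\; x_t-\alpha(x_t-x_s)\big). \label{eq:update}
\end{equation}

The request travels at most $h$ hops and the reply retraces them. The partner announces its new value as it sends or relays the reply, and $s$ then announces its own. An iteration therefore costs at most $2h+1$ transmissions. Between iterations a node stores only its value and the values it has overheard.

For $h=1$ and $\eta=0$ this is GGE. If the search stops within its budget, the partner is its last node, as in the multi-hop rule of \cite{gge}. The least-slack rule departs from \cite{gge} only when the budget runs out, which never happens if $h\ge n$.

Let $w=\max_i x_i-\min_i x_i$ be the range. Scores do not decrease along the search, and the $h$ slacks sum to at most $w$. This gives the two properties of the search that we use.
\begin{itemize}
\item[(P1)] The score of $t$ is at least that of $s$ and of every neighbor of $s$.
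\item[(P2)] If $x_t>x_s$, every neighbor of $t$ has value at most $x_t+w/h$. If $x_t<x_s$, every neighbor of $t$ has value at least $x_t-w/h$.
\end{itemize}

Let $\bar x$ be the average consensus vector and $V=\|x-\bar x\|^2$. The update preserves $\bar x$. It increases neither $w$ nor $\sum_i\phi(x_i)$, for any convex $\phi$. It lowers $V$ by $2\alpha(1-\alpha)(x_s-x_t)^2$. Hence, given the past and the pair $(s,t)$,
\begin{equation}
\E[\text{decrease of }V]\ge \tfrac13(x_s-x_t)^2. \label{eq:energy}
\end{equation}
The averaging time $T_{ave}(\epsilon)$ is the least $k$ such that $\Pr(\|x(k)-\bar x\|\ge\epsilon\|x(0)-\bar x\|)\le\epsilon$ for every nonconstant input. We take $\epsilon\le1/2$ throughout.

\subsection{Network Model}

Call a graph \emph{$(d,D)$-thick} if for any two nodes $a,b$ there are sets $C_1,\dots,C_D$ of $d$ nodes each with the following property. Putting $C_0=\{a\}$ and $C_{D+1}=\{b\}$, every union $C_{j-1}\cup C_j$ is a clique. The sets may overlap or repeat. Thickness requires neither regularity nor good expansion.

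The graph may change over time. The graph used in an iteration may depend on the whole past, but it is fixed before $s$ is drawn. Divide the iterations into consecutive \emph{blocks} of length $m$. We say that the network is \emph{$(d,D)$-thick on blocks of length $m$} if the graphs of each block contain a common spanning $(d,D)$-thick graph, determined at the start of that block. A static thick graph has this property for every $m$. In a changing network we still assume that nodes know the values of their current neighbors, and we do not count the cost of neighbor discovery.

\section{Convergence Analysis}
\label{sec:conv}

\subsection{Convergence Rate}

\begin{thm}\label{thm:main}
There are absolute constants $C_0,c>0$ such that the following holds. Let $n\ge7$, $0<\eta\le1$ and $h\ge30D$. Suppose that the network is $(d,D)$-thick on blocks of length $m$, where
\begin{equation}
C_0\,\frac{nD^2\log n}{\eta^2 d}\;\le\; m\;\le\;\frac{n}{500\log^2 n}. \label{eq:cond}
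\end{equation}
Then, for every input and every $k\ge0$,
\begin{equation}
\E\|x(k)-\bar x\|^2\le 2e^{-ck/n}\,\|x(0)-\bar x\|^2. \label{eq:main}
\end{equation}
Consequently $T_{ave}(\epsilon)=O(n\log\epsilon^{-1})$, at a cost of $O(nh\log\epsilon^{-1})$ transmissions.
\end{thm}

\begin{remark}
The block length is not a parameter of the algorithm. For a static graph, a suitable $m$ exists whenever $d\ge CD^2\eta^{-2}\log^3n$ with $C$ large enough. The choice $\eta=1$, $h=\infty$ then gives the iteration bound with no knowledge of the network. The transmission bound $O(nD\log\epsilon^{-1})$ needs an upper estimate of $D$ within a constant factor.
\end{remark}

A random geometric graph has $n$ independent uniform points in the unit square, with links between points at distance at most $r\le1$.

\begin{cor}\label{cor:rgg}
Suppose that $\eta^2nr^4\ge C\log^3n$ for a large enough absolute constant $C$, and let $h=\lceil360/r\rceil$. With probability tending to one over the random geometric graph, \eqref{eq:main} holds for all inputs. Accuracy $\epsilon$ then costs $O(nr^{-1}\log\epsilon^{-1})$ transmissions.
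\end{cor}

\begin{IEEEproof}
Divide the square into $M^2$ equal cells, where $M=\lceil5/r\rceil\le6/r$. Two nodes in the same cell, or in cells sharing a side, are at distance less than $r/2$. By the Chernoff bound, every cell contains at least $d=\lfloor nr^2/72\rfloor$ nodes with probability tending to one. The graph is then $(d,2M)$-thick, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}
This is the order of the cost of geographic gossip. If $r=n^{-\gamma}$ with $0<\gamma<1/4$, then $\eta$ may be a negative power of $n$. All but a vanishing fraction of the iterations then use the greedy score and the midpoint update.
\end{remark}

\begin{remark}
The same proof covers mobile nodes. Take blocks of length $m$ satisfying \eqref{eq:cond}. It suffices that every cell holds $d$ nodes at the start of each block, and that no node moves more than $r/4$ during a block. The motion may otherwise be chosen by an adversary who sees all values.
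\end{remark}

The theorem also applies to some networks of polylogarithmic degree. A \emph{tree of cliques} is obtained from a complete binary tree by replacing each vertex with a clique of size $d$ and fully joining adjacent cliques. It is $(d,O(\log n))$-thick.

\begin{cor}\label{cor:tree}
On a tree of cliques with $d\ge C\eta^{-2}\log^5n$, a hop budget of order $\log n$ gives $T_{ave}(\epsilon)=O(n\log\epsilon^{-1})$, at a cost of $O(n\log n\log\epsilon^{-1})$ transmissions.
\end{cor}

On this graph one-hop GGE needs $\Omega(n^2/d)$ iterations (Section~\ref{sec:limits}). A square-root acceleration of the one-hop rate per node would give order $n^{3/2}/\sqrt d$.

The proof of Theorem~\ref{thm:main} occupies the rest of this section.

\subsection{Propagation of Extreme Values}

The algorithm commutes with translations, scalings and reflections of the values. In Lemmas~\ref{lem:relay}--\ref{lem:block} we condition on the history before a block and number the times in the block by $0,\dots,m$. We assume that $x(0)\in[0,1]^n$. Cliques and neighborhoods refer to the common thick graph of the block. Put
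\[
\delta=\frac1{30D},\qquad p=\eta^2\delta .
\]
Then (P2) holds with $\delta$ in place of $w/h$.

The first lemma passes a high value from one set to the next. It makes no assumption about how many requests reach these sets from elsewhere.

\begin{lem}\label{lem:relay}
Let $B\cup C$ be a clique with $|C|=d$, let $y$ be real, and let $0\le k_0\le k\le m$. Let $\mathcal B_k$ be the event that $\max_{v\in B}x_v(i)\ge y+3\delta$ for all $k_0\le i<k$. Then
\begin{equation}
\Pr\Big(\mathcal B_k,\ \max_{v\in C}x_v(k)<y\Big)\le \exp\Big(-\frac{pd(k-k_0)}{30n}\Big)+5m\,e^{-pd/250}. \label{eq:relay}
\end{equation}
\end{lem}

\begin{IEEEproof}
Call a node of $C$ \emph{low} if its value is less than $y$, and \emph{high} otherwise. Call a high node a \emph{marker} if its value lies in $(y+\delta,y+2\delta)$. Let $K$ be the number of high nodes and $W$ the number of markers. Define
\[
Z=2^{-W}(1+q)^{-K},\qquad q=p/100 .
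\]
We have $Z\le1$, with equality when all of $C$ is low. An iteration destroys at most two markers and turns at most one high node low. It therefore multiplies $Z$ by at most $5$.

Consider an iteration that starts with a value of at least $y+3\delta$ in $B$. If $K>d/2$ or $W>pd/100$, then $Z\le e^{-pd/250}$, and the new value $Z'$ is at most $5e^{-pd/250}$.

Suppose instead that $K\le d/2$ and $W\le pd/100$. Property (P2) has two consequences.
\begin{itemize}
\item If $t\in C$ and $x_t>x_s$, then $x_t\ge y+2\delta$, because of the large value in $B$.
\item If $t\in C$ and $x_t<x_s$, then $x_t<y+\delta$, because $C$ contains a low node.
\end{itemize}
So a marker changes its value only when it is itself the activated node. We bound the expected value of $Z'/Z$ according to the type of $s$.

\emph{If $s$ is a marker,} then $Z'/Z\le2(1+q)\le3$.

\emph{If $s$ is high but not a marker,} no marker is lost, and $Z'/Z\le1+q$.

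\emph{If $s$ is low or lies outside $C$,} again no marker is lost. Condition on the score and on $t$. Then $Z$ can increase only if $t$ is high and $x_s<y$. In that case $x_t\ge y+2\delta$. With probability $\eta$ the new value of $t$ is uniform on $[x_s,x_t]$, an interval of length at most one that contains $(y+\delta,y+2\delta)$. So $t$ becomes a marker with probability at least $\eta\delta$, and
\begin{equation}
\E[Z'/Z]\le(1+q)(1-\eta\delta/2)\le1-\eta\delta/4. \label{eq:birth}
\end{equation}
Thus $\E[Z'/Z]\le1$ for every score and partner.

If $s$ is low we can say more. With probability $\eta/2$ it uses the upward score, and then $x_t\ge y+3\delta$ by (P1). Now $s$ becomes a marker with probability at least $\eta\delta$, so \eqref{eq:birth} holds. Averaging over the score gives $\E[Z'/Z]\le1-p/8$ for each low $s$.

Since $s$ is uniform,
\[
\E[Z'/Z]\le1+\frac1n\Big(2W+qK-\frac{p(d-K)}8\Big)
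\le1+\frac{pd}{n}\Big(\frac1{50}+\frac1{200}-\frac1{16}\Big)\le1-\frac{pd}{30n}.
\]
The event $\mathcal B_{i+1}$ is determined at time $i$ and is contained in $\mathcal B_i$. Combining the two cases,
\[
\E[Z(i+1)\mathbf 1_{\mathcal B_{i+1}}]\le\Big(1-\frac{pd}{30n}\Big)\E[Z(i)\mathbf 1_{\mathcal B_i}]+5e^{-pd/250}.
\]
Iterate from $k_0$ to $k$. The probability in \eqref{eq:relay} is at most $\E[Z(k)\mathbf 1_{\mathcal B_k}]$.
\end{IEEEproof}

A node is \emph{untouched} in a block if it is never the activated node or the partner. It may still relay requests. Let $\mathcal A$ be the event that some node with $x_a(0)\ge0.8$ and some node with $x_{a'}(0)\le0.2$ are both untouched. Call a state \emph{spread} if every closed neighborhood contains a value of at least $0.7$ and a value of at most $0.3$.

\begin{lem}\label{lem:spread}
The probability that $\mathcal A$ occurs and $x(k)$ fails to be spread for some $k$ with $\lfloor m/2\rfloor\le k\le m$ is at most $2n^{-2}$.
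\end{lem}

\begin{IEEEproof}
Let $u=\lfloor m/(2D)\rfloor$. By \eqref{eq:cond} and $d\le n$, we have $u\ge m/(4D)$ when $C_0$ is large. The same condition gives
\[
\frac{pd\,u}{30n}\ge\frac{C_0\log n}{3600},\qquad pd\ge\frac{C_0\log n}{30}.
\]
Fix $C_0$ so large that the right side of \eqref{eq:relay} is at most $n^{-6}$ whenever $k-k_0\ge u$.

For each pair $a,b$ fix a chain $C_0=\{a\},C_1,\dots,C_D$ as in the definition of thickness. Put $y_j=0.8-3\delta j$, so that $y_D=0.7$. Let $\mathcal S_j$ be the event that $C_j$ contains a value of at least $y_j$ at all times from $ju$ to $m$.

For $1\le j\le D$, apply Lemma~\ref{lem:relay} with $B=C_{j-1}$, $C=C_j$, $y=y_j$ and $k_0=(j-1)u$. A union bound over $k$ gives $\Pr(\mathcal S_{j-1}\setminus\mathcal S_j)\le n^{-5}$. Since $D\le n$, we obtain $\Pr(\mathcal S_0\setminus\mathcal S_D)\le n^{-4}$.

If $a$ is untouched and $x_a(0)\ge0.8$, then $\mathcal S_0$ occurs. The set $C_D$ lies in the closed neighborhood of $b$. A union bound over all pairs $a,b$, together with the same argument for $1-x$, finishes the proof.
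\end{IEEEproof}

\subsection{Progress in One Block}

It remains to deal with blocks in which $\mathcal A$ fails. Put
\[
\beta=10\log(2n),\qquad \Phi=\sum_ie^{\beta x_i},\qquad \Psi=\sum_ie^{-\beta x_i},
\]
and define
\[
L=\frac{300}{m}V+4\log(\Phi\Psi).
\]
None of $V$, $\Phi$, $\Psi$ and $L$ ever increases. On $[0,1]^n$ we have
\begin{equation}
n^2\le\Phi\Psi\le n^2e^{\beta}, \label{eq:product}
\end{equation}
where the lower bound is the Cauchy--Schwarz inequality.

\begin{lem}\label{lem:block}
If the range of $x(0)\in[0,1]^n$ exceeds $0.9$, then $\E[L(0)-L(m)]\ge1/2$.
\end{lem}

\begin{IEEEproof}
We first bound $\Pr(\mathcal A)$. In a spread state, every node has a neighbor whose value differs from its own by at least $0.2$. By (P1), $|x_s-x_t|\ge0.2$ under the greedy score and under at least one of the two one-sided scores. This has probability at least $1/2$.

By \eqref{eq:energy}, an iteration that starts in a spread state therefore lowers $V$ by at least $1/150$ in conditional expectation. By Lemma~\ref{lem:spread}, the expected number of such iterations is at least $\frac m2(\Pr(\mathcal A)-2n^{-2})$. Hence
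\begin{equation}
\Pr(\mathcal A)\le\frac{300}{m}\,\E[V(0)-V(m)]+2n^{-2}. \label{eq:A}
\end{equation}

We next bound $\Pr(\mathcal A^c)$. In any iteration, given the past and $(s,t)$,
\begin{equation}
e^{\beta x_t}\le e^4e^{\beta x_s}+2\,\E[\text{decrease of }\Phi]. \label{eq:touch}
\end{equation}
This is clear if $\beta(x_t-x_s)\le4$. Otherwise, the two new terms of $\Phi$ sum to at most $2e^{-2}e^{\beta x_t}$ after a midpoint step. After a uniform step, their expected sum is at most $2e^{\beta x_t}/(\beta(x_t-x_s))$. Both bounds are at most $e^{\beta x_t}/2$, which proves \eqref{eq:touch}.

The initial maximum exceeds $0.9$. So the nodes with initial values below $0.8$ contribute at most $ne^{0.8\beta}=e^{0.9\beta}/2\le\Phi(0)/2$ to $\Phi(0)$.

Let $R$ be the sum of $e^{\beta x_s}+e^{\beta x_t}$ over the iterations of the block, with values taken before each update. A node has its initial value when it is first touched. Therefore, if every node with initial value at least $0.8$ is touched, then $R\ge\Phi(0)/2$.

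In each iteration $s$ is uniform, so $\E e^{\beta x_s}\le\Phi(0)/n$. Together with \eqref{eq:touch}, this gives
\[
\E R\le(1+e^4)\frac mn\,\Phi(0)+2\,\E[\Phi(0)-\Phi(m)].
\]
By Markov's inequality and $1-z\le-\log z$, the probability that all these nodes are touched is at most $112m/n+4\,\E\log(\Phi(0)/\Phi(m))$. The same argument applies to $\Psi$ and the nodes with initial value at most $0.2$. Thus
\begin{equation}
\Pr(\mathcal A^c)\le\frac{224m}{n}+4\,\E\log\frac{\Phi(0)\Psi(0)}{\Phi(m)\Psi(m)}. \label{eq:Ac}
\end{equation}
Adding \eqref{eq:A} and \eqref{eq:Ac} gives $\E[L(0)-L(m)]\ge1-224m/n-2n^{-2}\ge1/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
A \emph{stage} starts at a block boundary with range $w>0$. It ends at the first block boundary at which the range is at most $0.9w$. Rescale the values at the start of the stage to $[0,1]$, and keep this scaling throughout the stage.

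Lemma~\ref{lem:block} applies to every block of the stage. By \eqref{eq:product}, the total decrease of $L$ is at most $300V/(mw^2)+4\beta$, where $V$ is the unscaled squared error at the start of the stage. Summing over blocks shows that the expected number of blocks is at most twice this quantity. So, given the past, the expected number of iterations in the stage is at most
\begin{equation}
600\,\frac{V}{w^2}+80m\log(2n). \label{eq:stage}
\end{equation}

Now start at any block boundary with squared error $V_0>0$. Run successive stages until the range is at most $\theta=\sqrt{V_0/n}$. The initial range is at most $2\sqrt{V_0}$, so there are $O(\log n)$ stages. Their initial ranges $w_i$ exceed $\theta$ and satisfy $w_{i+1}\le0.9w_i$. On every sample path, therefore,
\[
\sum_i\frac{V_0}{w_i^2}\le n\sum_{j\ge0}0.81^j\le6n .
\]
By \eqref{eq:stage} and \eqref{eq:cond}, the expected total length of these stages is at most $3600n+O(m\log^2n)\le C_1n$, for an absolute constant $C_1$. When they end, $V\le n\theta^2/4=V_0/4$.

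Let $T$ be the least multiple of $m$ that is at least $2C_1n$. By Markov's inequality, $V$ falls to at most a quarter of its value within $T$ iterations with conditional probability at least $1/2$. Since $V$ never increases,
\[
\E V(k)\le(5/8)^{\lfloor k/T\rfloor}V(0).
\]
As $T=O(n)$, this proves \eqref{eq:main}. One more application of Markov's inequality gives $T_{ave}(\epsilon)\le\lceil(n/c)\log(2\epsilon^{-3})\rceil$.
\end{IEEEproof}

\section{Comparison with Other Pairwise Algorithms}
\label{sec:limits}

In this section the graph is static and connected. Define
\[
F_h(x)=\sum_s\ \max_{t:\,\mathrm{dist}(s,t)\le h}(x_s-x_t)^2,\qquad
\lambda_h=\min_{x\ne\bar x}\frac{F_h(x)}{\|x-\bar x\|^2}.
\]

\subsection{Lower Bounds}

Two test-function estimates show that Corollary~\ref{cor:rgg} is of optimal order at fixed accuracy.

\begin{thm}\label{thm:lower}
(a) Suppose that $s$ is uniform, that $t$ is chosen by any rule within $h$ hops of $s$, and that $\alpha$ is then drawn as in Section~\ref{sec:alg}, with any $\eta\in[0,1]$. Then $T_{ave}(1/2)\ge n/(12\lambda_h)$.

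(b) On a random geometric graph, with probability tending to one, there is an input with the following property. Every sequence of updates \eqref{eq:update} with $\alpha\in[0,1]$ that halves $\|x-\bar x\|$ uses pairs whose hop distances sum to at least $n/(26r)$.
\end{thm}

\begin{remark}
On a random geometric graph, let $f$ be the centered first coordinate. With probability tending to one, $\|f\|^2\ge n/13$, and so $\lambda_h\le13h^2r^2$. One-hop GGE therefore needs $\Omega(n/r^2)$ iterations. Moreover, a hop budget of order $1/r$ is necessary for $O(n)$ iterations. Part (b) applies even to algorithms that know all coordinates and values.

On a tree of cliques of positive depth, take $f=\pm1$ on the two subtrees and $f=0$ on the root clique. This gives $\lambda_1\le3d/(n-d)$, and hence the bound $\Omega(n^2/d)$ quoted after Corollary~\ref{cor:tree}.
\end{remark}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
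Let $x(0)=f$ have mean zero. If $\|x(k)\|\le\|f\|/2$, then $\langle f,x(0)-x(k)\rangle\ge\|f\|^2/2$. One update changes $\langle f,x\rangle$ by $\alpha|x_s-x_t||f_s-f_t|$ in absolute value.

For (a), let $f$ attain $\lambda_h$. Over $k$ iterations, \eqref{eq:energy} gives $\E\sum(x_s-x_t)^2\le3\|f\|^2$. Uniformity of $s$ gives $\E\sum(f_s-f_t)^2\le k\lambda_h\|f\|^2/n$. Since $\alpha$ has conditional mean $1/2$, the Cauchy--Schwarz and Markov inequalities yield
\[
\Pr\big(\|x(k)\|\le\|f\|/2\big)\le\sqrt{3k\lambda_h/n}.
\]
This is less than $1/2$ when $k<n/(12\lambda_h)$.

For (b), let $f$ be the centered first coordinate. The range stays at most one, so an exchange over $\ell$ hops changes $\langle f,x\rangle$ by at most $\ell r$. The required total change is at least $n/26$.
\end{IEEEproof}

\subsection{Exhaustive Search on Arbitrary Graphs}

For networks outside Theorem~\ref{thm:main}, it is useful to separate the effect of the hop budget from that of myopic search. Suppose that $s$ averages with the most different node in its entire $h$-hop ball. Then $V$ contracts in expectation by a factor of at most $1-\lambda_h/(2n)$ per iteration, and Theorem~\ref{thm:lower}(a) shows that this is tight in order at fixed accuracy. We ignore here the cost of finding that node. On every graph, the gain over one hop is at least of order $h^2$ until the rate reaches order $1/n$.

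\begin{thm}\label{thm:power}
For every connected graph and every $h\ge1$, $\lambda_h\ge\frac19\min\{1,h^2\lambda_1\}$.
\end{thm}

\begin{IEEEproof}
We smooth $x$ by local maxima, in the spirit of the Hamilton--Jacobi method of \cite{bgl}. Let $Q_j(v)$ be the largest value within $j$ hops of $v$. Let $g_v$ be the largest difference between $x_v$ and a value within $h$ hops. Put $z_v=h^{-1}\sum_{j=0}^{h-1}Q_j(v)$. Then $0\le z_v-x_v\le g_v$.

If $u$ is adjacent to $v$, then $Q_j(u)\le Q_{j+1}(v)$ and $Q_j(v)\le Q_{j+1}(u)$. Telescoping gives
\[
h(z_u-z_v)\le Q_h(v)-x_v\le g_v,\qquad h(z_v-z_u)\le Q_{h-1}(v)-x_u\le2g_v .
\]
Hence $\|x-z\|^2\le F_h(x)$ and $F_1(z)\le4F_h(x)/h^2$. It follows that
\[
\|x-\bar x\|\le\|x-z\|+\|z-\bar z\|\le\Big(1+\frac{2}{h\sqrt{\lambda_1}}\Big)\sqrt{F_h(x)},
\]
which implies the claim.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

In sufficiently thick networks, overheard values can replace geographic coordinates. With some exploration, myopic multi-hop gossip averages every input in $O(n\log\epsilon^{-1})$ iterations, without routing state and regardless of the spectral gap. On random geometric graphs with $\eta^2nr^4\ge C\log^3n$ it attains the transmission cost of geographic gossip. It keeps this rate under adversarial motion of bounded speed that leaves every cell populated.

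Two questions remain open. First, Lemma~\ref{lem:relay} uses both the random direction and the random step, and we have no corresponding proof for $\eta=0$. Second, the density condition excludes grids and random geometric graphs near the connectivity threshold. Theorem~\ref{thm:power} shows that exhaustive search gains a factor of order $h^2$ on those graphs. We do not know how much of that gain a myopic search retains.

\end{document}
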